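# Real-Time Computing Without Large Circuits: Universal Approximation of Fading Memory Filters by Unconnected Columns of Fixed Size

Claude

*Autonomous unpublished manuscript*

The universality theorem for liquid state machines needs readouts that can approximate every continuous function of arbitrarily many variables. Its known counterparts for linear readouts let the connected circuit grow instead. We show that neither resource is needed. For bounded Lipschitz inputs in continuous time, every time invariant filter with fading memory is a uniform limit of weighted sums of unconnected columns with **two state variables** each. A column consists of two leaky integrators, coupled by a polynomial of unrestricted degree, and a sigmoidal output. This holds for any number $n$ of input channels, with no clock, starting time or delay line. For ordinary stable networks of logistic rate neurons with one common time constant, we prove that the smallest column size with this power lies **between $n$ and $n+15$**. Columns of $n+15$ such neurons need no design: an infinite sequence drawn independently from any density on an explicit stable parameter region is almost surely universal. Columns with linear internal dynamics are not universal at any fixed size, whatever their output nonlinearity. The results concern noise-free analog units and give no bound on the number of columns or on the readout weights.

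## Introduction

A liquid state machine (LSM) consists of a task-independent dynamical system, the liquid, and a memory-less readout. Theorem 1 of (Maass et al., 2002) shows that LSMs approximate all time invariant filters with fading memory, provided that the components of the liquid separate inputs and the readouts approximate all continuous functions. The same article reports an experiment that this theorem does not cover. Four randomly drawn columns of 135 neurons, with no connections between them, feed a single perceptron and perform better than one column (their Figure 7). How far can this procedure go? The readout only forms a weighted sum, so every nonlinear interaction between different moments of the input must take place inside one small column.

Earlier universality results let the site of these interactions grow. In (Boyd & Chua, 1985) and (Maass & Sontag, 2000) it is a nonlinear readout with more and more arguments. Parallel cascades (Korenberg, 1991) add up independent branches, but each branch contains a linear filter of unrestricted order. Linear readouts suffice for state-affine systems and echo state networks (Grigoryeva & Ortega, 2018a, 2018b; Gonon & Ortega, 2021), and for suitable random reservoirs (Cuchiero et al., 2022; Gonon et al., 2023). There the dimension of the connected reservoir depends on the target and the accuracy.

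The closest work that we know on varying the parameters of one system is (Glückstad et al., 2025). It recovers the iterated integrals of a path up to order $m$ from a controlled differential equation of dimension at least $m-1$, and exhibits algebraic identities that obstruct this method in fixed dimension.

In this article we show that columns of fixed dimension are nevertheless universal, on the whole input space considered in Theorem 1 of (Maass et al., 2002). We also determine, up to an additive constant, how large a column of sigmoidal neurons has to be.

## Computing by Adding Columns

Inputs are functions $u:\mathbf R\to\mathbf R^n$ whose components are bounded by $B$ and have Lipschitz constant at most $B'$. A *column* is a stable system of differential equations driven by $u$. Its response is the unique solution that is bounded for all time.

We call a family of columns *additively universal* if every time invariant filter $F$ with fading memory can be approximated, uniformly over all inputs and all times, by finite weighted sums of their outputs. The number of columns may depend on $F$ and on the accuracy. Their size may not.

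The absence of a starting time matters. A system that is switched on at a known moment can count the elapsed time and weight each moment of its input accordingly. A time invariant system has no such reference, and under constant input its state is constant.

## Universal Computational Power of Columns with Two State Variables

Consider the column

$$\dot y=\lambda\,(c\cdot u-y),\qquad \dot x=\gamma\,\big(a(u,y)-x\big),\qquad\text{output }\sigma(x).\tag{1}$$

Here $\lambda,\gamma>0$, $c\in\mathbf R^n$, $a$ is a polynomial, and $\sigma(x)=1/(1+e^{-x})$. One may view (1) as a single model neuron with a synaptic trace $y$, a memory-less dendritic nonlinearity $a$, a membrane potential $x$ and a firing rate $\sigma(x)$.

Theorem 1 in Appendix A states that these columns are additively universal for every $n$. For example, the product of the input values at a thousand past moments can be approximated by adding up units that each remember two numbers and never communicate.

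## Generic Neural Microcircuits of Fixed Size

One might suspect that the complexity has merely been moved into the function $a$. We therefore turn to the standard network of $s$ rate neurons,

$$\dot x=-x+\sigma(Wx+Vu+b),\qquad x\in\mathbf R^s.\tag{2}$$

It has finitely many parameters $\theta=(W,V,b)$, and all its neurons have the same time constant. Let $\Theta_s$ be the set of $\theta$ for which there are $\pi_1,\dots,\pi_s>0$ with

$$W_{ii}+\sum_{j\ne i}|W_{ij}|\,\pi_j/\pi_i<4\quad\text{for all } i.\tag{3}$$

This is a familiar contraction condition (Fang & Kincaid, 1996). It admits all feedforward networks and all sufficiently weak recurrent ones.

Theorem 2 states that for $s\ge n+15$, an infinite sequence of columns drawn independently from any probability density on $\Theta_s$ is almost surely additively universal. The same sequence serves all tasks, and the readout needs only one neuron from each column. The density may be concentrated in an arbitrarily small ball. Thus slightly imperfect copies of any one circuit in $\Theta_s$ suffice.

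## Limits on the Size of a Column

Theorem 3 gives two lower bounds. First, columns of the form (2) with $s<n$ are not additively universal, even if each one is designed for the task. Hence the minimal size is $n+O(1)$. In the rate model (2), columns of 135 neurons are universal for up to 120 input channels and are not universal for 136 or more. Comparison with Theorem 1 shows that this limit comes from the linear summation of inputs in (2), since two state variables provide enough memory for any $n$.

Second, columns with linear dynamics of any fixed order fail even for one input channel, whatever nonlinearity is applied to their state. In particular, the coupling $a$ in (1) cannot be restricted to linear functions.

## Recovering the Past without a Clock

The proofs rest on a planar picture of the input. Plot a projection $w\cdot u(t)$ against the trace $y(t)$, in ink that fades at rate $\gamma$. The variable $x$ in (1) can hold any one linear measurement of this picture. Weighted sums of the outputs $\sigma(x)$ then approximate every continuous function of the picture.

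The picture does not determine every input. But for any prescribed measure on inputs, the parameters can be chosen so that it is injective outside a set of arbitrarily small measure. The faintness of the ink reveals when a point was drawn. The delicate case is an input that was periodic in the remote past, since it has retraced a loop infinitely often. Duality turns this injectivity in measure into uniform approximation on all inputs.

A network (2) of fixed size has too few parameters to make arbitrary measurements of the picture. However, a linear identity that holds for all real parameters persists for complex ones. At an imaginary gain, a small circuit approaches a staircase function with arbitrarily many steps, which lets it address every cell of a fine grid.

Several ingredients have precedents. Duality is used as in (Cybenko, 1989). Injectivity almost everywhere by Fubini's theorem is the idea behind the probabilistic embedding theorem of (Barański et al., 2020). Generic decay rates are used for observers in (Andrieu & Praly, 2006). Labelling grid cells by a staircase and rationally independent numbers follows (Yarotsky, 2021), who uses periodic functions for this purpose and proves that a single feedforward logistic network of fixed size cannot be universal. The lower bounds apply the classical polynomial obstruction for ridge functions (Lin & Pinkus, 1993).

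## Discussion

For the analog columns studied here, recruiting more unconnected circuitry under a linear readout eventually reaches every filter with fading memory. The approximation property of the readout can therefore be dropped from the LSM theorem while the size of a column stays fixed.

The proof of Theorem 2 also yields a separation property for input statistics. Given two different probability distributions on input histories, almost every column in $\Theta_{n+15}$ has a different mean output under the two.

These are statements about computational power in principle. The proofs give no rate, and the readout weights may be very large. We have not treated noise or integrate-and-fire neurons. We also leave open the exact threshold between $n$ and $n+15$, and whether general nonlinear columns with a single state variable are additively universal.

## Appendix A: Mathematical Theory

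Fix $B,B'>0$. Let $X$ be the set of restrictions of inputs to $(-\infty,0]$, with the topology of locally uniform convergence. It is compact and metrizable. A time invariant filter with fading memory is the same as a function in $C(X)$, namely its output at time $0$. Its output at time $t\le0$ is its value at the *past* $S_tu=u(t+\cdot)\in X$. Additive universality means that the column outputs span a dense subspace of $C(X)$ in the supremum norm.

**Theorem 1:** For every $n\ge1$, the outputs $\sigma(x)$ of the columns (1), over all $\lambda,\gamma>0$, $c\in\mathbf R^n$ and polynomials $a$, span a dense subspace of $C(X)$.

**Theorem 2:** Let $s\ge n+15$, and let $\theta_1,\theta_2,\dots$ be independent samples from a probability density on $\Theta_s$. With probability one, the states of the first neurons of the corresponding columns (2) span a dense subspace of $C(X)$.

**Theorem 3:** Let $s\ge1$ and $L=2B/B'$.

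(a) Suppose $n>s$. Consider all filters in $C(X)$ that depend on $u$ only through $Vu$, for some $s\times n$ matrix $V$ that may vary with the filter. The filter $u\mapsto\det\big(u_i(-jL)/B\big)_{1\le i,j\le s+1}$ has distance at least $1$ from their span.

(b) Let $n\ge1$. Consider all filters $\varphi(x,u)$, where $\varphi$ is continuous and $\dot x=Mx+Vu$ with a Hurwitz $s\times s$ matrix $M$. Their span is not dense in $C(X)$.

In both cases, for each $\eta>0$ some filter of norm $1$ has distance at least $1-\eta$ from the span.

By the Hahn–Banach and Riesz theorems, a subset of $C(X)$ has dense span if and only if no nonzero finite signed Borel measure $\mu$ on $X$ annihilates it.

We also use the area formula $\int g\,|f'|\,dt=\int\sum_{f(t)=\ell}g(t)\,d\ell$, valid for a real Lipschitz function $f$ and Borel $g\ge0$. It has these consequences:

- Almost every level of $f$ has a countable preimage.
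- The preimage of a null set meets $\{f'\neq0\}$ in a null set.
- A set on which $f'=0$ almost everywhere has a null image.
- Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

### The picture of an input

Fix $w,c\in\mathbf R^n$ and $\lambda,\gamma>0$. For $u\in X$ and $t\le0$ put

$$p(t)=w\cdot u(t),\qquad y(t)=\lambda\int_{-\infty}^t e^{-\lambda(t-r)}c\cdot u(r)\,dr,\qquad d(t)=y(t)-c\cdot u(t).$$

Then $y$ is $C^1$ and $y'=-\lambda d$. With the convention $u_0\equiv0$, the *picture* of $u$ is the tuple of finite measures $m_0,\dots,m_n$ on $\mathbf R^2$ given by

$$\int\varphi\,dm_j=\int_{-\infty}^0 e^{\gamma t}\,e^{u_j(t)}\,\varphi\big(p(t),y(t)\big)\,dt.\tag{4}$$

For continuous $\varphi$, (4) is a continuous function of $u\in X$.

Write $t\sim t'$ if $S_tu=S_{t'}u$. Call $u$ *cyclic* if $t\sim t'$ for some $t\ne t'$ with $S_tu$ nonconstant. In that case $u$ agrees on a half-line with a nonconstant periodic function. This function is unique, because periodic functions that agree on a half-line are equal. Let $P>0$ be its least period, and let $t_0\le0$ be the last time up to which $u$ agrees with it. For $t'<t$ we then have

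$$t\sim t'\iff t\le t_0\ \text{ and }\ t-t'\in P\mathbf Z.\tag{5}$$

Define $\kappa>0$ by $e^{-\gamma\kappa}+e^{-\gamma P}=1$. Put $I_u=(t_0-P,0]$, and define the *apparent time* on $I_u$ by

$$\tau_u(t)=t+\kappa\quad(t\le t_0),\qquad \tau_u(t)=t\quad(t>t_0).$$

For noncyclic $u$ put $I_u=(-\infty,0]$ and $\tau_u(t)=t$.

A time $t<0$ is *moving* if $u'(t)$ exists and is nonzero. The past at a moving time is nonconstant. Summing a geometric series in the cyclic case, we get

$$\sum_{t'\sim t}e^{\gamma t'}=e^{\gamma\tau_u(t)}\qquad\text{for moving }t\in I_u.\tag{6}$$

A moving time $t$ is *simple* if $p'(t)\ne0$, $d(t)\neq0$, and every $t'$ with $(p,y)(t')=(p,y)(t)$ satisfies $t'\sim t$. Call $u$ *good* if the following hold.

- **(G1)** Almost every moving time is simple.
- **(G2)** If $u$ is nonconstant, then $d(0)\ne0$. If $u$ is cyclic, then $d(t_0)\neq0$.
- **(G3)** If $u$ is cyclic, $\Delta\in\{\kappa,P\}$ and $t\le0$, then $(u,y)(t)=(u,y)(t-\Delta)$ implies $t\sim t-\Delta$.
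- **(G4)** If $u$ is cyclic, then $\gamma P>\ln2$. Equivalently, $\kappa<(\ln2)/\gamma<P$.

**Lemma 1:** For every finite positive Borel measure $\nu$ on $X$ and every $\eta>0$, there are $w,c,\lambda,\gamma$ and a compact set $G$ of good inputs with $\nu(X\setminus G)<\eta$.

*Proof.* We first check measurability. The set of $(u,t,\Delta)$ with $\Delta>0$ and $S_tu=S_{t-\Delta}u$ nonconstant is locally closed, hence a countable union of compact sets. So are its projections, also after intersecting with open conditions on $t$ or $\Delta$. Therefore the cyclic inputs form a Borel set, on which $P=\inf\Delta$ and $t_0=\sup t$ are Borel functions. The same projection argument handles the quantifiers over $t'$ in the definition of a simple time and over $t$ in (G3). Hence all four conditions are jointly Borel in $u$ and the parameters.

Choose $\gamma$ so large that (G4) fails on a set of $\nu$-measure less than $\eta$. By Fubini's theorem and inner regularity, it suffices to show that each fixed $u$ satisfies (G1)–(G3) for almost every $(w,\omega)$, where $\omega=(\lambda,c)\in\Omega=(0,\infty)\times\mathbf R^n$.

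If $f:(-\infty,0]\to\mathbf R^n$ is bounded, continuous and not identically zero, then

$$\int_{-\infty}^0e^{\lambda r}c\cdot f(r)\,dr\ne0\quad\text{for almost every }\omega.\tag{7}$$

Indeed, this function of $\omega$ is real analytic, and it is not identically zero by uniqueness of the Laplace transform. Taking $f=S_tu-u(t)$ shows that $d(t)\ne0$ for almost every $\omega$ whenever $S_tu$ is nonconstant. This gives (G2).

For (G1), Fubini's theorem shows that for almost every $w$ we have $p'(t)\ne0$ at almost every moving $t$. Fix such a $w$. For almost every moving $t$, the set $\{t':p(t')=p(t)\}$ is then countable. Apply (7) to $S_tu-S_{t'}u$ for each $t'\not\sim t$ in this set, and to $S_tu-u(t)$. This shows that $t$ is simple for almost every $\omega$. Another use of Fubini's theorem gives (G1).

For (G3), fix $\Delta\in\{\kappa,P\}$, which does not depend on $\omega$. Let $f=u-u(\cdot-\Delta)$, extended continuously by a constant to $t>0$, and let

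$$H(t,\omega)=\int_{-\infty}^te^{\lambda r}c\cdot f(r)\,dr.$$

All derivatives $\partial_\omega^\alpha H$ are $C^1$ in $(t,\omega)$. A violation of (G3) at $t$ means that $f(t)=0$ and $H(t,\omega)=0$, while $H(t,\cdot)\not\equiv0$. By analyticity there are then a multi-index $\alpha$ and a coordinate $k$ such that $(t,\omega)$ lies in

$$Z_{\alpha,k}=\{\partial_\omega^\alpha H=0,\ \ \partial_{\omega_k}\partial_\omega^\alpha H\neq0\}.$$

This is a $C^1$ manifold of the same dimension as $\Omega$. Since $f(t)=0$, we have $\partial_t\partial^\alpha_\omega H=0$ at this point. So the $t$-direction is tangent to $Z_{\alpha,k}$, and the point is critical for the projection $Z_{\alpha,k}\to\Omega$. By Sard's theorem for $C^1$ maps in equal dimensions, the critical values form a null set. There are countably many pairs $(\alpha,k)$. ∎

**Lemma 2:** Two good inputs $u,v$ with the same picture are equal.

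*Proof. Step 1: matching the moving times.* The critical values of $y_u$ and $y_v$ form a null set. Away from these levels, the area formula disintegrates $m_j$ over the levels $\ell$ of $y$ into the measures

$$\sum_{t:\,y(t)=\ell}\frac{e^{\gamma t+u_j(t)}}{\lambda|d(t)|}\,\delta_{p(t)}.\tag{8}$$

Hence, outside a null set $N$ of levels, the measures (8) are finite and are the same for $u$ and $v$, for all $j$.

Let $E$ be the set of all times that are not simple for $v$. By (G1), $p_v'=0$ almost everywhere on $E$, so $p_v(E)$ is null. At simple times of $u$ both $p_u'$ and $y_u'$ are nonzero. Therefore almost every moving $t\in I_u$ is simple and satisfies $y_u(t)\notin N$ and $p_u(t)\notin p_v(E)$.

Fix such a $t$. By (6), the measure (8) at level $y_u(t)$ has an atom at $p_u(t)$ of mass

$$e^{\gamma\tau_u(t)+u_j(t)}\big/\big(\lambda|d_u(t)|\big).$$

So $(p_v,y_v)$ passes through the same point at some time $\tilde t$, which by (5) we may take in $I_v$. This time is simple for $v$, since $p_v(\tilde t)\notin p_v(E)$. Comparing the masses for $j\ge1$ with those for $j=0$ gives $u(t)=v(\tilde t)$. Then $d_u(t)=d_v(\tilde t)$, and the masses for $j=0$ give equality of the apparent times. Thus

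$$(\tau_u,u,y_u)(t)=(\tau_v,v,y_v)(\tilde t).\tag{9}$$

The same argument applies with $u$ and $v$ exchanged. Distinct simple times in $I_u$ give distinct points $(p,y)$, and likewise for $v$. Hence $t\mapsto\tilde t$ is a bijection between subsets of full measure of the moving times in $I_u$ and $I_v$. By (9), $\tilde t-t$ takes at most four values. So this matching preserves Lebesgue measure, and $u'(t)=v'(\tilde t)$ almost everywhere.

If one input is constant, then the other has almost no moving times and is constant too. The total masses of the $m_j$ then give $u=v$. Assume from now on that both are nonconstant.

*Step 2: recovering the present state and the period.* Put $J(t)=e^{\lambda\tau_u(t)}d(t)$ on $I_u$. Since $d'=-\lambda d-c\cdot u'$, we have $J'=-e^{\lambda\tau_u}c\cdot u'$ almost everywhere. For $\psi\in C_c^1\big(\mathbf R^n\times(\mathbf R\setminus\{0\})\big)$ consider

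$$\int_{I_u}\big(\nabla_u\psi(u,J)\cdot u'+\partial_J\psi(u,J)\,J'\big)\,dt.\tag{10}$$

The integrand vanishes at almost every nonmoving time, and it is a fixed function of $(\tau_u,u,y_u,u')$. By Step 1, (10) has the same value for $u$ and $v$.

Integrating over the one or two intervals on which $\tau_u$ is a translation, we find that (10) equals $\int\psi\,d\beta_u$ for the following measure $\beta_u$. Let $A_0=(u(0),d(0))$. If $u$ is noncyclic, then $J(t)\to0$ as $t\to-\infty$, and $\beta_u=\delta_{A_0}$. If $u$ is cyclic, then

$$\beta_u=\delta_{A_0}+\delta_{A_1}-\delta_{A_2}-\delta_{A_3},$$

where, with $J_0=e^{\lambda t_0}d(t_0)$,

$$A_1=(u(t_0),e^{\lambda\kappa}J_0),\qquad A_2=(u(t_0),J_0),\qquad A_3=(u(t_0),e^{\lambda(\kappa-P)}J_0).$$

By (G2) all these points have nonzero last coordinate. Hence $\beta_u=\beta_v$.

The total mass of $\beta_u$ tells whether $u$ is cyclic. In the cyclic case $A_1,A_2,A_3$ are distinct by (G4), and there are three possibilities. In each, "ratio" means the ratio greater than $1$ of the last coordinates.

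- If $A_0\notin\{A_2,A_3\}$, there are two negative atoms, with ratio $e^{\lambda(P-\kappa)}$.
- If $A_0=A_2$, then $\beta_u=\delta_{A_1}-\delta_{A_3}$, with ratio $e^{\lambda P}>2^{\lambda/\gamma}$.
- If $A_0=A_3$, then $\beta_u=\delta_{A_1}-\delta_{A_2}$, with ratio $e^{\lambda\kappa}<2^{\lambda/\gamma}$.

Thus $\beta_u$ shows which possibility occurs. Since $\kappa$ is a strictly decreasing function of $P$, the ratio determines $P$. Then $A_1,A_2,A_3$ and finally $A_0$ are determined.

We conclude that $(u,y_u)(0)=(v,y_v)(0)$. Moreover, either both inputs are noncyclic, or both are cyclic with the same $P$ and $\kappa$.

*Step 3: going back in time.* In the noncyclic case $\tilde t=t$. So $u=v$ at almost every time that is moving for either input. Hence $(u-v)'=0$ almost everywhere, and $u=v$.

In the cyclic case assume $t_0(u)\ge t_0(v)$. Let $r$ be the smallest number in $[t_0(u)-P,0]$ such that $u=v$ on $[r,0]$. On this interval $y_u=y_v$, because both solve the same linear equation with the same value at $0$.

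Suppose $r>t_0(u)-P$. Times slightly below $r$ then belong to both $I_u$ and $I_v$. Matched times satisfy $\tilde t-t\in\{0,\pm\kappa\}$. If matched times $t$ with $\tilde t=t\pm\kappa$ accumulated at $r$, then for one of the signs (9) would give

$$(v,y_v)(r\pm\kappa)=(u,y_u)(r)=(v,y_v)(r).$$

By (G3) and (5), $\kappa$ would be a multiple of $P$, contrary to $0<\kappa<P$. The same holds with $u$ and $v$ exchanged. So on a left neighborhood of $r$, almost every moving time of either input is matched with itself. As in the noncyclic case, $u=v$ there. This contradicts the choice of $r$.

Therefore $(u,y_u)=(v,y_v)$ on $[t_0(u)-P,0]$. In particular $(v,y_v)$ takes the same value at $t_0(u)-P$ and at $t_0(u)$. By (G3) and (5), $t_0(v)\ge t_0(u)$. Both inputs are thus $P$-periodic up to $t_0(u)$, and they agree on the last period and afterwards. Hence $u=v$. ∎

**Lemma 3:** Suppose that, for all $w,c,\lambda,\gamma$, a finite signed measure $\mu$ annihilates all polynomials in the functionals (4) with continuous $\varphi$. Then $\mu=0$.

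*Proof.* Let $F\in C(X)$ and $\eta>0$. Apply Lemma 1 to $|\mu|$. The map $\Psi$ that sends an input to its picture is continuous for the weak topology of measures, and its image is compact and metrizable. By Lemma 2 it is a homeomorphism from $G$ onto $\Psi(G)$.

Tietze's theorem gives a continuous $\tilde F$ on $\Psi(X)$ with $\|\tilde F\|\le\|F\|$ and $\tilde F\circ\Psi=F$ on $G$. By the Stone–Weierstrass theorem, $\tilde F\circ\Psi$ is a uniform limit of polynomials in the functionals (4), so $\mu$ annihilates it. Hence $|\int F\,d\mu|\le2\|F\|\eta$ for every $\eta>0$. ∎

### Proof of Theorem 1

Let $\mu$ annihilate $\sigma(x)$ for all columns (1), where

$$x=\gamma\int_{-\infty}^0e^{\gamma t}a\big(u(t),y(t)\big)\,dt.$$

By the Weierstrass theorem this extends to all continuous $a$. Replacing $a$ by $a-M$ replaces $x$ by $x-M$, and $e^M\sigma(x-M)\to e^x$ uniformly as $M\to\infty$. So $\mu$ annihilates $e^x$.

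Now take $a(u,y)=\sum_k\xi_k\,\varphi_k(w\cdot u,y)\,e^{u_{j_k}}$, a finite sum. Derivatives with respect to the $\xi_k$ at $0$ produce all monomials in the functionals (4). By Lemma 3, $\mu=0$. ∎

### Proof of Theorem 3

Let $\chi(t)=B\max(0,1-2|t|/L)$. This function has Lipschitz constant $B'$, and its translates by multiples of $L$ do not overlap.

(a) Put $k=s+1$. For $Z\in[-1,1]^{k\times k}$ define an input by $u_i(t)=\sum_{j=1}^kZ_{ij}\chi(t+jL)$ for $i\le k$, with all other channels zero. On these inputs the target equals $\det Z$. Each admissible filter equals $g(V'Z)$, where $V'$ consists of the first $k$ columns of $V$ and $g$ is continuous.

Define a linear functional on polynomials in $Z$ by

$$\Lambda(f)=2^{-k^2}\int_{[-1,1]^{k\times k}}\det(\partial/\partial Z_{ij})\,f\;dZ.$$

Expand the determinant and integrate each of the $k!$ terms in its $k$ differentiated variables. This gives $|\Lambda(f)|\le k!\,\|f\|$, so $\Lambda$ extends to continuous $f$ with the same bound. Also $\Lambda(\det Z)=k!$.

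On polynomials in $Y=V'Z$, the matrix $(\partial/\partial Z_{ij})$ acts as $V'^{\top}(\partial/\partial Y_{lj})$. This is a product of a $k\times s$ and an $s\times k$ matrix with commuting entries, so its determinant is zero. Hence $\Lambda$ vanishes on $g(V'Z)$ for polynomial $g$, and then for continuous $g$. Every $f$ in the span therefore satisfies $k!=\Lambda(\det Z-f)\le k!\,\|\det Z-f\|$.

(b) For $z\in[-1,1]^{2s+1}$ let $u_1(t)=\sum_{j=0}^{2s}z_j\chi(t+(j+1)L)$, with all other channels zero. Then $u(0)=0$ and $x(0)=\sum_jz_jE^jh$, where $E=e^{ML}$ and $h\in\mathbf R^s$.

On smooth functions of $x(0)$, the operator $\partial/\partial z_{i+j}$ acts as $(E^jh)\cdot\big((E^\top)^i\nabla\big)$. So the matrix of these operators for $0\le i,j\le s$ factors through dimension $s$. It follows that $Q(\partial)$ annihilates such functions, where $Q(z)=\det(z_{i+j})_{0\le i,j\le s}$.

Let $\rho$ be a smooth probability density supported inside the cube. Integration by parts and uniform approximation show that the measure $\big(Q(-\partial)\rho\big)\,dz$ annihilates all admissible filters. It does not annihilate $Q(z)$, because $Q(\partial)Q$ is a positive constant for every nonzero real homogeneous polynomial $Q$. Since $z_j=u_1(-(j+1)L)/B$, the function $Q(z)$ is the restriction of a filter in $C(X)$.

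The last assertion of the theorem is Riesz's lemma for a proper closed subspace. ∎

## Appendix B: Details of the Neural Construction

This appendix proves Theorem 2. We call elements of $C(X)$ *signals*, and regard a signal $f$ also as the function of time $f(S_tu)$. The current input values $u_j$ are signals. Put

$$(K_\lambda f)(u)=\lambda\int_0^\infty e^{-\lambda r}f(S_{-r}u)\,dr.$$

This operator has norm $1$ on $C(X)$. By compactness of $X$, $K_\lambda f\to f$ uniformly as $\lambda\to\infty$.

**Lemma 4:** The set $\Theta_s$ is open and connected. For $\theta\in\Theta_s$, equation (2) has a unique bounded solution for each input. It defines $x_\theta\in C(X)^s$, and the map $\theta\mapsto x_\theta$ is real analytic.

*Proof.* Condition (3) is open, and it is preserved when $\theta$ is multiplied by a number in $[0,1]$. This gives the first claim.

Let $D$ be any diagonal matrix with entries in $[0,1/4]$, an interval that contains the range of $\sigma'$. By (3), the logarithmic norm of $-I+DW$ with respect to the norm $\max_i|x_i|/\pi_i$ is bounded by a negative constant independent of $D$. So solutions of $\dot z=(-I+D(t)W)z$ decay at a uniform exponential rate. Applied to differences of solutions of (2), this gives existence and uniqueness of the bounded solution and its continuity on $X$.

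Thus $x_\theta$ is the unique zero in $C(X)^s$ of $x-K_1\sigma(Wx+Vu+b)$. This expression is analytic in $(x,\theta)$, because $\sigma$ is bounded and holomorphic in a strip around the real axis. Its derivative in $x$ is $h\mapsto h-K_1(DWh)$, with $D=\operatorname{diag}\sigma'(Wx+Vu+b)$.

To solve $h-K_1(DWh)=g$, write $h=g+z$. The equation becomes $\dot z=(-I+DW)z+DWg$. It has a unique bounded solution, and this solution is continuous on $X$. The derivative is therefore invertible, and the analytic implicit function theorem applies. ∎

Call a column *ordered* if $W$ is lower triangular with all $W_{ii}<4$. Ordered columns satisfy (3) with rapidly increasing $\pi_i$.

A finite family of signals has *cost at most $k$* if, for every $\eta>0$, there is an ordered column of $k$ neurons such that each member of the family is within $\eta$ of an affine combination of $x_1,\dots,x_k,u_1,\dots,u_n$. The inputs, and affine combinations of members, can be added to a family at no cost.

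**Lemma 5:** Let $f$ belong to a family of cost at most $k$. Adding any one of the following signals gives a family of cost at most $k+1$:

(i) $K_1e^f$;

(ii) $K_\lambda f$, for any $\lambda>0$;

(iii) $K_\lambda g$, or $g$ itself, if $f=K_1g$ for a signal $g$;

(iv) $\ln g$, if $f=K_1g$ for a signal $g>0$.

*Proof.* In each case we append one neuron $\dot x=-x+\sigma(\beta x+\xi f+b)$ with $\beta<4$. For fixed $\beta,\xi,b$, contraction shows that $x$ depends continuously on $f$ in the supremum norm. We may therefore choose the new neuron for the exact signal $f$, and afterwards approximate $f$ as accurately as that neuron requires.

(i) Take $x=K_1\sigma(f-M)$. Then $e^Mx\to K_1e^f$ as $M\to\infty$.

(ii) Write $x=\frac12+\varepsilon z$, and choose the weights so that

$$\dot z=-z+\varepsilon^{-1}\Big[\sigma\big(4\varepsilon((1-\lambda)z+\lambda f)\big)-\tfrac12\Big].$$

Here $\beta=4(1-\lambda)<4$. The equation contracts at rate at least $\min(1,\lambda)$, and $K_\lambda f$ satisfies it up to a uniform error $O(\varepsilon^2)$. So $z\to K_\lambda f$ as $\varepsilon\to0$.

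(iii) From $g=f+\dot f$ we get $K_\lambda g=\lambda f+(1-\lambda)K_\lambda f$. Apply (ii). To obtain $g$, take $\lambda$ large.

(iv) Choose $\varepsilon>0$ with $\varepsilon\|g\|<1$, and take $\dot x=-x+\sigma(M(\varepsilon f-x))$. The affine combination $z=M(\varepsilon f-x)$ satisfies

$$\dot z=-z+M\big(\varepsilon g-\sigma(z)\big).$$

Let $h=\sigma^{-1}(\varepsilon g)$. Given $\eta>0$, choose $\lambda$ so that $\tilde h=K_\lambda h$ is within $\eta$ of $h$. The signal $\tilde h$ has a bounded time derivative. At $z=\tilde h+2\eta$ the quantity $\varepsilon g-\sigma(z)$ is negative, at $z=\tilde h-2\eta$ it is positive, and in both cases it is bounded away from zero.

For large $M$ the band $|z-\tilde h|\le2\eta$ is therefore forward invariant, and by contraction it contains the bounded solution. Hence $z\to h$ uniformly as $M\to\infty$. Finally, $\sigma^{-1}(\varepsilon g)-\ln\varepsilon\to\ln g$ as $\varepsilon\to0$. ∎

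### Proof of Theorem 2

*Step 1: from the sampled columns to all columns.* Almost surely the samples are dense in the support of their distribution, which has positive Lebesgue measure. Assume this, and let $\mu$ annihilate the first neuron of every sampled column.

The function $\theta\mapsto\int x_{\theta,1}\,d\mu$ is real analytic by Lemma 4, and it vanishes on that support. So it vanishes on all of $\Theta_s$. By renumbering neurons and adding unconnected ones, we see that $\mu$ annihilates every neuron of every ordered column of size at most $s$.

A neuron with zero weights gives a nonzero constant. The construction in Lemma 5(ii), with $f=u_j$ and $\lambda\to\infty$, shows that $\mu$ annihilates each $u_j$. Hence $\mu$ annihilates every signal of cost at most $n+15$.

*Step 2: a circuit of $n+15$ neurons.* Fix $w,c,\lambda,\gamma$, and let $p=w\cdot u$ and $y=K_\lambda(c\cdot u)$ as in Appendix A. For real $\xi\ne0$, $r>0$ and $k_1,k_2,\vartheta,\rho\in\mathbf R$, define

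$$q(\zeta)=\zeta-\frac{\ln(1+re^{\xi\zeta})-\ln(1+re^{-\xi\zeta})}{\xi},\qquad \alpha=\exp\big(k_1q(p)+k_2q(y)\big),$$

$$a=\sum_{j=0}^n\exp\big(u_j-\vartheta\,e^{j/(n+1)}\alpha\big),\qquad A=K_\gamma a.$$

Lemma 5 builds $e^{\rho A}$ in the following order.

| Signals | Rules | Neurons |
|---|---|---|
| $y$ | (ii) | $1$ |
| the four logarithms in $q(p)$ and $q(y)$ | (i) and (iv) for each | $8$ |
| $\alpha$ | (i), (iii) | $2$ |
| $K_1a$ | (i) for each term | $n+1$ |
| $A$ | (iii) | $1$ |
| $e^{\rho A}$ | (i), (iii) | $2$ |

The total is $n+15$. Therefore

$$\int e^{\rho A}\,d\mu=0.\tag{11}$$

*Step 3: continuation to a staircase.* Let $R$ bound $|p|$ and $|y|$, and keep $k_1,k_2,\vartheta,\rho$ fixed. With principal logarithms, the left side of (11) is holomorphic in $(\xi,r)$ on the connected domain

$$\{(\xi,r)\in\mathbf C^2:\ |r|\,e^{R|\operatorname{Re}\xi|}<1\}.$$

The singularity at $\xi=0$ is removable. The function vanishes on a nonempty open subset of $\mathbf R^2$ within this domain, so it vanishes identically.

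Take $\xi=2\pi i/\delta$ with $\delta>0$, and $0<r<1$. Then

$$q(\zeta)=\zeta-\frac\delta\pi\arg\big(1+re^{2\pi i\zeta/\delta}\big).$$

As $r\uparrow1$ this converges boundedly and pointwise to a step function $q_\delta$. It rounds $\zeta$ to the nearest multiple of $\delta$, except that it leaves odd multiples of $\delta/2$ unchanged. By dominated convergence, (11) holds with $q_\delta$ in place of $q$, for all real $k_1,k_2,\vartheta,\rho$.

*Step 4: separating the cells.* On $[-R,R]$, the function $2q_\delta/\delta$ takes finitely many integer values. Choose $k_1=2/\delta$ and $k_2=2M/\delta$ with a large integer $M$. Then the integer $N=k_1q_\delta(p)+k_2q_\delta(y)$ determines the pair $(q_\delta(p),q_\delta(y))$. Its level sets $C_N$ partition $[-R,R]^2$ into finitely many cells of diameter at most $2\delta$, and

$$A=\gamma\sum_{N}\sum_{j=0}^n\exp\big(-\vartheta\,e^{N+j/(n+1)}\big)\,m_j(C_N).$$

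The numbers $e^{N+j/(n+1)}$ are distinct integer powers of the transcendental number $e^{1/(n+1)}$. They are therefore linearly independent over $\mathbf Q$.

Differentiating (11) at $\rho=0$ gives $\int A^k\,d\mu=0$ for all $k\ge0$ and all $\vartheta$. In the multinomial expansion of $A^k$, distinct monomials in the $m_j(C_N)$ are multiplied by exponentials in $\vartheta$ with distinct rates. Such exponentials are linearly independent. Hence $\mu$ annihilates every monomial in the $m_j(C_N)$.

Finally, choose a point $z_N$ in each cell. For continuous $\varphi$, the sum $\sum_N\varphi(z_N)\,m_j(C_N)$ converges to $\int\varphi\,dm_j$ as $\delta\to0$, uniformly on $X$. So $\mu$ annihilates all polynomials in the functionals (4). Since $w,c,\lambda,\gamma$ were arbitrary, Lemma 3 gives $\mu=0$. ∎
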